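# Multistep Extrapolation for Masked Discrete Flows: The Optimal Cost Is the Fourth Root of the Interaction Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel samplers for masked discrete flows lose the dependence between tokens revealed in the same step. We determine how much of this loss can be recovered from cached model outputs. For denoisers of bounded total influence, the answer is governed by the interaction strength $\mathcal I$, the squared Frobenius norm of the influence matrix. We give a multistep extrapolation sampler that uses one function evaluation per step and needs no clamping. With an exact denoiser, its terminal KL error after $N$ steps is $O(\mathcal I/N^4)$, with no further dependence on the length $D$ or the vocabulary. With an analytic learned denoiser, $O(\log^3(D/\varepsilon)(1+\mathcal I/\varepsilon)^{1/4})$ evaluations give error $\varepsilon$. We also prove a matching lower bound. Every sampler that evaluates the model only on its committed tokens has worst-case error $\Omega(\mathcal I/N^4)$ for $N\le c\,\mathcal I^{1/3}$, even with an exact denoiser and unrestricted memory and computation. For high-temperature Ising models, our upper bound improves the known information-theoretic rate from $1/N$ to $1/N^4$.

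## 1 Introduction

Discrete diffusion and discrete flow matching (DFM) generate token sequences by simulating a continuous-time Markov chain (Austin et al., 2021; Campbell et al., 2022; Gat et al., 2024). With a masked source, the chain reveals one coordinate at a time. To reduce the number of function evaluations (NFE), practical samplers reveal many coordinates at once. These tokens cannot react to each other, and the resulting factorization error is usually controlled through the choice of schedule.

Fu and Fan (2026) proposed the TR-CIE sampler, which extrapolates from the current model output and the one cached at the previous step. Their analysis counts the change of state between these evaluations as an error, and their global bound is first order, as for Euler sampling. They ask for a sharp guarantee that history reuse improves the terminal error.

We show that this change of state is the source of the improvement. It measures what the previous step missed, and extrapolation compensates on later tokens. The correction does not appear in a pathwise comparison. It appears after the reveal times are averaged out.

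### 1.1 Related Work

**Solvers for Discrete Flows.** Ren et al. (2025) prove a KL bound of order $N^{-2}$ for two-stage methods, without tracking the dimension. Wan et al. (2026) give a corrected sampler whose iteration complexity is of order $D^{3/2}$ for time-independent posteriors.

**Bounds for Parallel Unmasking.** Li and Cai (2025) obtain KL error $O(\mathcal M/N)$ for every target $Y$, where $\mathcal M=\sum_d I(Y^d;Y^{\backslash d})$ is the sum of the total and dual total correlations. Chen et al. (2025), Lavenant and Zanella (2025) and Dmitriev et al. (2026) refine the numerator and the schedule, keeping the rate $1/N$. Our upper bound needs a regularity assumption that these results do not.

The lower bounds of Wen et al. (2026) concern deterministic reveal rules. Kawata et al. (2026) use hidden matchings against samplers that draw from the current predictions, and measure error before averaging over the schedule. Chen and Wang (2026) allow arbitrary queries, but use empirical measures and an approximate oracle. Our lower bound allows arbitrary token choices, uses exact denoisers of weakly dependent targets, and concerns the output law.

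**Output Error and Path Error.** Wu (2026) separates the KL errors before and after mixing over schedules. Li et al. (2026) amplify context effects to restore pair interactions lost in parallel decoding. Theirs is the closest earlier form of the compensation studied here.

**Techniques.** We condition numerical rates on the present state, following Gyöngy (1986) and the Langevin analysis of Mou et al. (2022). The quadratic spacing of our nodes comes from sigma-delta quantization (Güntürk, 2003). We also adapt the point-process identity of Nguyen and Zessin (1979) and the coupling method of Chazottes et al. (2007). The lower bound uses the idea that locally consistent marginals have a signed joint extension (Abramsky and Brandenburger, 2011).

### 1.2 Contributions

- We extend TR-CIE to a positive $k$-point rule with one NFE per step. Its terminal KL error splits into an interaction term of order $\mathcal I/N^4$ and a classical truncation error for scalar curves (Theorem 4.1).
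- The truncation error vanishes for exact denoisers and decays exponentially in $k$ for analytic ones. The ambient dimension therefore costs at most logarithmic factors (Corollary 4.2).
- No irrevocable sampler improves the interaction term (Theorem 4.3). Constant accuracy costs $\Theta(\mathcal I^{1/4})$ evaluations in the worst case, whereas Euler sampling needs $\Omega(\mathcal I^{1/2})$.

### 1.3 Notation

The vocabulary is $\mathcal S$ and the mask symbol is $\star$. The state $x^{i\to s}$ is $x$ with coordinate $i$ set to $s$. For a function $F$ on a product of $D$ spaces and $A\subseteq[D]$, let
$$\delta_AF=\sup_{x,x'}\Big|\sum_{B\subseteq A}(-1)^{|B|}F(x'^{B},x^{\backslash B})\Big|.$$
Thus $\delta_\emptyset F=\sup|F|$. If $F$ has time or token parameters, the supremum includes them. We write
$$v^r_j(F)=\sum_{A\ni j,\ |A|\le r}\delta_AF,\qquad [F]_r=\Big(\sum_j v^r_j(F)^2\Big)^{1/2}.$$
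Positive constants $c,C$ may change between lines and depend only on the parameter $L$ of Section 4.

## 2 Preliminaries

### 2.1 Masked Discrete Flows

We use the value of the DFM schedule as the time $t\in[0,1]$. A denoiser assigns a positive probability vector $g^d_t(\cdot;x)$ to each masked coordinate $d$. We extend it to all states so that it does not depend on $x^d$.

The flow starts fully masked and writes token $s$ at a masked coordinate $d$ with intensity $g^d_t(s;x)/(1-t)$. Equivalently, the coordinates have independent uniform reveal times $T_d$, and coordinate $d$ receives a token $Y^d\sim g^d_{T_d}(\cdot;X_{T_d-})$. Let $\mathbb P$ be the law of this process and $p$ its terminal law. Set
$$\pi^d=g^d_0(\cdot;\star,\dots,\star),\qquad f^d_t(s;x)=g^d_t(s;x)/\pi^d(s).$$

The denoiser is *exact* for a distribution $\mu$ if $g^d_t(\cdot;x)$ is the conditional law of coordinate $d$ under $\mu$, given the other revealed tokens. In that case $p=\mu$. For a learned denoiser we measure error against $p$, as Fu and Fan do.

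### 2.2 Irrevocable Samplers

An *irrevocable sampler* starts from the fully masked state $x_0$. At step $n=0,\dots,N-1$, it evaluates the denoiser at $x_n$ and receives the outputs at the masked coordinates. It then forms $x_{n+1}$ by filling some of them. The state $x_N$ has no masks, and $q$ denotes its law.

The positions and tokens may be any randomized function of everything observed so far. In particular, tokens need not be drawn independently or from the denoiser. The class contains Euler and Tweedie $\tau$-leaping, TR-CIE, and confidence-based decoding without remasking.

## 3 Method

**A Two-Token Example.** Let $\mu(y)=\frac14(1+\beta y^1y^2)$ on $\{\pm1\}^2$, with $\beta$ small. Reveal each token at an independent, uniformly chosen step. Euler sampling loses the correlation when the steps coincide, so its output correlation is $\beta(1-1/N)$.

With the TR-CIE weights $(\frac32,-\frac12)$, tokens revealed in adjacent steps have correlation $\frac32\beta$. The output correlation becomes
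$$\beta\Big(1-\frac1N+\frac12\cdot\frac{2(N-1)}{N^2}\Big)=\beta\Big(1-\frac1{N^2}\Big).$$
The denoiser here does not depend on time, so the entire gain comes from the older state in the cache.

**Time-Reparameterized Grid.** Fix an order $k\ge2$ and put
$$m=\lceil 28e^{2L}\rceil,\qquad K=mk^2,\qquad \gamma=3k,\qquad t_n=(n/N)^\gamma .$$
The grid is uniform in $z=t^{1/\gamma}$.

**Multistep Extrapolation.** Let $t\in(t_n,t_{n+1}]$ and $\theta=Nz-n\in(0,1]$. For $n\ge K$, we use the nodes and Lagrange weights
$$u_j=t_{n-mj^2},\qquad w_j=\prod_{\substack{0\le l<k\\ l\ne j}}\frac{\theta+ml^2}{m(l^2-j^2)},\qquad 0\le j<k. \tag{1}$$
They reproduce polynomials in $z$ of degree below $k$. For $n<K$, we use the single node $u_0=t_n$ with $w_0=1$. In both cases,
$$\hat g^d_t=\sum_j w_j\,g^d_{u_j}(\cdot;X_{u_j}). \tag{2}$$
The wide spacing makes the historical weights small. By Lemma B.1, $\hat g^d_t$ is a positive probability vector.

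**Algorithm 1: Multistep extrapolation sampling**

1. Set $x_0=(\star,\dots,\star)$ and draw independent uniform times $T_1,\dots,T_D$.
2. For $n=0,\dots,N-1$:
   - Evaluate $g_{t_n}(\cdot;x_n)$ and cache the output.
   - For each $d$ with $T_d\in(t_n,t_{n+1}]$, independently draw a token from $\hat g^d_{T_d}$. Write these tokens into $x_n$ to obtain $x_{n+1}$.
3. Return $x_N$.

## 4 Theoretical Analysis

We first bound the terminal error of Algorithm 1 and then show that the bound is optimal. The proofs are in Appendix B.

**Assumptions.** Define the influence matrix $a$ and the interaction strength by
$$a_{di}=\sum_{r=0}^2 v^3_i(\partial_t^r\log g^d),\qquad \mathcal I=\sum_{d,i}a_{di}^2 .$$

**Assumption 1 (Bounded Total Influence).** The denoiser is $C^2$ in $t$. For some $L\ge1$, all row and column sums of $a$ are at most $L$, and $|\partial_t^r\log g^d|\le L$ for $r=1,2$.

*Justification:* This strengthens the usual Hamming-Lipschitz condition by asking that differences up to third order be summable. The constant $L$ need not be small, and the interaction graph may be dense and unknown. We always have $\mathcal I\le L^2D$, while $\mathcal I=O(1)$ when all influences are $O(1/D)$.

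**Assumption 2 (Analyticity).** For all $d,s$, we have $\|f^d(s;\cdot)\|_{1/L}\le L$, where
$$\|F\|_\zeta=\sum_{A\subseteq[D]}\sum_{r\ge0}\frac{\zeta^{|A|+r}}{r!}\,\delta_A\partial_t^rF .$$

*Justification:* This is the discrete form of a positive radius of analyticity. It is used only in Corollary 4.2(ii). Section 5 gives examples for both assumptions.

### 4.1 Global Error Decomposition

Define the mean curves and their deterministic extrapolation error by
$$\varphi^d_s(t)=\mathbb E_{\mathbb P}\big[f^d_t(s;X_t)\mid T_d>t\big],\qquad \mathcal T_d=\sup_{s,\ 0<t<1}\Big|\sum_jw_j\varphi^d_s(u_j)-\varphi^d_s(t)\Big| .$$

**Theorem 4.1.** Under Assumption 1, for all $k\ge2$ and $N\ge1$, Algorithm 1 satisfies
$$\mathrm{KL}(q\|p)\le C\,\mathcal I\Big(\frac{k^3}{N}\Big)^4+C\sum_d\mathcal T_d^2 .$$

**Corollary 4.2.** Suppose that Assumption 1 holds.

(i) If the denoiser is exact for $\mu$, then $k=2$ gives
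$$\mathrm{KL}(q\|\mu)\le C\,\mathcal I/N^4 .$$

(ii) If Assumption 2 holds, then
$$\mathrm{KL}(q\|p)\le C\,\mathcal I\Big(\frac{k^3}N\Big)^4+D\Big(\frac{Ck^3}N\Big)^{2k}.$$
For $\varepsilon\le1/8$ and $k=\lceil\log(D/\varepsilon)\rceil$, the error is at most $\varepsilon$ once
$$N\ge C\log^3(D/\varepsilon)\,(1+\mathcal I/\varepsilon)^{1/4}.$$

### 4.2 Lower Bound and Remarks

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $3\le \mathcal I_0\le D$ and $1\le N\le c\,\mathcal I_0^{1/3}$. For every irrevocable sampler with $N$ evaluations, there is a positive distribution $\mu$ on $\{\pm1\}^D$ whose exact denoiser satisfies Assumption 1 with $L=1$ and $\mathcal I\le\mathcal I_0$, and for which
$$\min\{\mathrm{KL}(q\|\mu),\mathrm{KL}(\mu\|q)\}\ge \frac{c\,\mathcal I_0}{N^4},\qquad \mathrm{TV}(q,\mu)\ge1-e^{-c\,\mathcal I_0/N^4}.$$

In this range, Corollary 4.2(i) and Theorem 4.3 identify the minimax value of $\mathrm{KL}(q\|\mu)$ as $\Theta(\mathcal I_0/N^4)$. Two-point extrapolation with a random reveal order attains it.

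**Remark 4.4 (Comparison with Euler).** Take $M$ independent copies of the pair in Section 3, so that $\mathcal I\asymp M$. Suppose the reveal steps are independent with common probabilities $b_0,\dots,b_{N-1}$, and tokens are drawn independently from the current posterior. Each pair then has correlation $\beta(1-\sum_nb_n^2)$. Pinsker's inequality for each pair gives
$$\mathrm{KL}(q\|\mu)\ge M\beta^2/(2N^2)$$
for every schedule. This covers Euler and Tweedie sampling. It also covers the reference sampler TR-CIE-Exact of Fu and Fan, whose two evaluations coincide on this target.

**Remark 4.5 (Why the Rate Stops).** Extrapolation compensates for pairs revealed together. The lower bound constructs a statistic for triples whose bias, for any sampler, is at least a quarter of the expected number of triples revealed in one step, minus $O(N)$. At least a fraction of order $N^{-2}$ of the triples are revealed in this way.

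## 5 Examples

We verify the assumptions for one exact family and one learned family. In both, $\mathsf J_{di}=\|J_{di}\|_\infty$, $\mathsf J_{dd}=0$, and the $\chi_d$ are arbitrary positive probability vectors.

**Proposition 5.1 (Markov Random Fields).** Let
$$\mu(y)\propto\prod_d\chi_d(y^d)\,\exp\Big(\sum_{d<i}J_{di}(y^d,y^i)\Big),$$
where the symmetric matrix $\mathsf J$ has row sums at most $1/12$. The exact denoiser satisfies Assumption 1 with an absolute $L$, and $\mathcal I\le C\|\mathsf J\|_F^2$. For Ising models with external fields in $[-1,1]$, we also have $\mathcal I\le C\mathcal M$. Algorithm 1 with $k=2$ then gives $\mathrm{KL}(q\|\mu)\le C\mathcal M/N^4$.

**Proposition 5.2 (Softmax Denoisers).** Let $g^d(s;x)\propto\chi_d(s)\exp\big(\sum_iJ_{di}(s,x^i)\big)$, where $\mathsf J$ has row and column sums at most $L_0$. Both assumptions hold with $L$ depending only on $L_0$, and $\mathcal I\le C\|\mathsf J\|_F^2$. In particular, if $\mathsf J_{di}=O(1/D)$, then $O(\log^3D)$ evaluations give any fixed accuracy.

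## 6 Conclusion

Cached outputs correct factorization error as well as time-discretization error. Under bounded influence, they reduce the cost of sampling a masked flow to the fourth root of its interaction strength, and no irrevocable sampler has a better worst-case exponent.

# Appendix

## A Discussions and Future Work

Algorithm 1 differs from TR-CIE in its grid, its node spacing and its exact reveal clocks. We make no claim about the clamped implementation or about uniform sources. The constants grow rapidly with $L$, and Assumption 1 excludes hard constraints.

Theorem 4.3 concerns samplers that learn about the target only through committed states. It does not cover remasking, counterfactual probes or a known interaction graph. The minimax error for $N\gg\mathcal I^{1/3}$ is not determined here.

## B Proofs

A path is described by $\omega=((T_i,Y^i))_{i\in[D]}$. Its state has $X^i_u=Y^i$ if $T_i\le u$, and $X^i_u=\star$ otherwise. Differences of path functionals are taken in the coordinates $\omega_i$.

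Let $\mathbb Q$ be the path law of Algorithm 1. Let $\mathbb P^A$ and $\mathbb Q^A$ be the laws in which the coordinates in $A$ are never revealed. Up to any time $t<1$, they agree with $\mathbb P$ and $\mathbb Q$ conditioned on $T_i>t$ for all $i\in A$. Put
$$\alpha_d=\Big(\sum_ia_{di}^2\Big)^{1/2},\qquad \eta=\frac{\gamma K}{N},\qquad \xi^d_t(s)=\frac{\hat g^d_t(s)-g^d_t(s;X_t)}{\pi^d(s)} .$$
We repeatedly use Schur's bound: a nonnegative matrix with row and column sums at most $C$ has operator norm at most $C$.

### B.1 Weights and Differences

**Lemma B.1.** We have $\sum_jw_j=1$ and $\sum_j|w_j|\le2$. Moreover, $|\hat g^d_t(s)/g^d_{t_n}(s;X_{t_n})-1|\le\frac12$ for $t\in(t_n,t_{n+1}]$.

*Proof.* The case $n<K$ is immediate. Otherwise, for $j\ge1$,
$$|w_j|=\frac{\theta}{mj^2}\cdot\frac{2\,(k-1)!^2}{(k-1-j)!\,(k-1+j)!}\prod_{\substack{1\le l<k\\l\ne j}}\Big(1+\frac{\theta}{ml^2}\Big)\le\frac8{mj^2},$$
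since $\prod_{l\ge1}(1+l^{-2})<4$. Hence $\sum_{j\ge1}|w_j|\le14/m$. The weights sum to one because they reproduce constants. By Assumption 1, any two values of $g^d(s;\cdot)$, at any times and states, have ratio at most $e^{2L}$. The choice of $m$ completes the proof. ∎

We use three rules for differences.

- **(D1)** $\delta_A(FG)\le\sum_{B\subseteq A}\delta_BF\,\delta_{A\setminus B}G$.
- **(D2)** Let $1\le|A|\le3$, and let $\Phi$ be smooth on a compact interval containing the range of $F$. Then $\delta_A\Phi(F)\le C_\Phi\sum_{\Pi}\prod_{B\in\Pi}\delta_BF$, where $\Pi$ runs over the partitions of $A$.
- **(D3)** Composing $F$ with coordinatewise maps does not increase $\delta_AF$. If $F_i$ is the difference of two such compositions whose maps agree outside coordinate $i$, then $\delta_AF_i\le2\delta_{A\cup\{i\}}F$.

For (D1) and (D2), interpolate multilinearly between the two values of each coordinate, apply the product or chain rule, and integrate over the cube. Rule (D3) follows from the definition. These rules and Assumption 1 give
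$$c\le f^d\le C,\qquad |\partial_t^rf^d|\le C,\qquad v^3_i(\partial_t^rf^d)\le Ca_{di}\quad(r\le2). \tag{3}$$

Call a family $(\rho_i)_{i\in[D]}$ *$r$-local* if $|\rho_i|\le C$ and the matrix $(v^r_j(\rho_i))_{i,j}$ has row and column sums at most $C$.

**Lemma B.2.** Let $r\in\{1,2\}$ and let $(\rho_i)$ be $r$-local. If $\delta_AF_i\le2\delta_{A\cup\{i\}}F$ for all $|A|\le r$, then
$$\Big[\sum_i\rho_iF_i\Big]_r\le C[F]_{r+1}.$$

*Proof.* Apply (D1), and sum over $i$ and over the sets $A\ni j$. The terms in which the difference in $j$ falls on $\rho_i$ total at most $C\sum_iv^r_j(\rho_i)\,v^{r+1}_i(F)$.

For the other terms, use $\sum_{|B|\le r}\delta_B\rho_i\le C$. A set of size at most $r+1$ has at most $2(r+1)$ representations as $A'\cup\{i\}$, so these terms total at most $Cv^{r+1}_j(F)$. Take the Euclidean norm in $j$ and apply Schur's bound. ∎

### B.2 Terminal KL and Variance Bounds

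Define
$$e_d(t)=\max_s\big\|\mathbb E_{\mathbb Q^d}[\xi^d_t(s)\mid X_t]\big\|_{L^2(\mathbb Q^d)}.$$

**Lemma B.3.** $\mathrm{KL}(q\|p)\le C\int_0^1\sum_de_d(t)^2\,\mathrm dt$.

*Proof.* Let $\bar g^d_t(s;x)=\mathbb E_{\mathbb Q}[\hat g^d_t(s)\mid X_t=x]$. The marginals of $\mathbb Q$ solve the forward equation with intensities $\bar g^d_t/(1-t)$ at masked coordinates. By uniqueness, the Markov flow with denoiser $\bar g$ has the same marginals, including the terminal law $q$.

This flow and $\mathbb P$ have the same law of reveal times. Data processing and the chain rule for the tokens give
$$\mathrm{KL}(q\|p)\le\sum_d\int_0^1\mathbb E_{\mathbb Q^d}\,\mathrm{KL}\big(\bar g^d_t(\cdot;X_t)\,\|\,g^d_t(\cdot;X_t)\big)\,\mathrm dt .$$
Bound the inner divergence by $\chi^2$ and use $g^d\ge c\,\pi^d$. ∎

**Lemma B.4.** The following hold under each of $\mathbb P^A$ and $\mathbb Q^A$, for every bounded path functional $F$. Here $\Gamma=\exp(Ca)$ is a matrix exponential.

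(i) Fix a history up to time $u$ in which $i\notin A$ is masked. Revealing $i$ at time $u$, with any token, changes the conditional expectation of $F$ by at most $\sum_j\delta_{\{j\}}F\,\Gamma_{ji}$.

(ii) $\mathrm{Var}(F)\le C[F]_1^2$.

*Proof.* (i) Give the other masked coordinates the same reveal times in both futures, and couple each token maximally. Condition on all reveal times, and let $h_j$ be the probability that $\omega_j$ differs between the two copies. For $j\neq i$, (2) and (3) give
$$h_j\le Ca_{ji}+C\sum_{l\ne i:\ u<T_l<T_j}a_{jl}h_l .$$
Iteration bounds $h_j$ by a sum over chains $i,l_1,\dots,l_r=j$ with $u<T_{l_1}<\dots<T_{l_r}$. Each ordering has probability at most $1/r!$. Averaging over the times gives $\mathbb Eh_j\le\Gamma_{ji}$. Also $\Gamma_{ii}\ge1$, which proves (i).

(ii) The Doob martingale of $F$ is locally absolutely continuous between reveals. Its variance is therefore the expected sum of its squared jumps. Each coordinate causes at most one jump, bounded by (i). Hence $\mathrm{Var}(F)\le\|\Gamma\|_{\mathrm{op}}^2[F]_1^2\le C[F]_1^2$. ∎

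### B.3 Fluctuation of the Conditional Error

Fix $d$, $s$ and $t\in(t_n,t_{n+1})$, and work under $\mathbb Q^d$. Define the seminorm
$$\mathcal V(F)=\mathrm{Var}\big(\mathbb E[F\mid X_t]\big)^{1/2}.$$
Lemma B.4 gives $\mathcal V(F)\le C[F]_1$.

Given $X_t$, the times of the revealed coordinates lie in $(0,t]$ and have joint density proportional to
$$W(\omega)=\exp\sum_l\lambda_l(\omega),\qquad \lambda_l=\mathbb I(T_l\le t)\log\frac{\hat g^l_{T_l}(Y^l)}{\pi^l(Y^l)} .$$
For $u\in(0,t]$, let $\omega^{i\to u}$ replace $T_i$ by $u$ if $T_i\le t$, and leave $\omega$ unchanged otherwise. Set
$$\rho_i(u,\omega)=\mathbb I(T_i\le t)\,W(\omega^{i\to u})/W(\omega).$$
Integrating out $T_i$ shows that, for a bounded functional $F$ of the path up to $t$ and an interval $U\subseteq(0,t]$,
$$\mathbb E[\mathbb I(T_i\in U)F(\omega)\mid X_t]=\frac1t\int_U\mathbb E[\rho_i(u,\omega)F(\omega^{i\to u})\mid X_t]\,\mathrm du. \tag{4}$$

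**Lemma B.5.** For each $u$, the family $(\rho_i(u,\cdot))_i$ is $2$-local.

*Proof.* By Lemma B.1, (3) and (D2), we have $|\lambda_l|\le C$ and $v^3_j(\lambda_l)\le C(a_{lj}+\mathbb I(j=l))$.

Let $\Lambda_i=\log W(\omega^{i\to u})-\log W(\omega)$. By (D3), $\delta_A\Lambda_i\le2\sum_l\delta_{A\cup\{i\}}\lambda_l$. The column bound on $a$ gives $|\Lambda_i|\le C$. Also,
$$v^2_j(\Lambda_i)\le4\sum_l\ \sum_{A\ni i,j,\ |A|\le3}\delta_A\lambda_l .$$
The right side is symmetric in $i,j$, and its sum over $j$ is at most $12\sum_lv^3_i(\lambda_l)\le C$. Apply (D1) and (D2) to $\rho_i=\mathbb I(T_i\le t)e^{\Lambda_i}$. ∎

**Lemma B.6.** $\mathcal V(\xi^d_t(s))\le C\alpha_d\,\eta^2\,t^{-1/3}$.

*Proof.* Write $\xi=\xi^d_t(s)$, $f_u=f^d_u(s;\cdot)$ and $\alpha=\alpha_d$. Since $\gamma\ge6$, it suffices to prove $\mathcal V(\xi)\le C\alpha(\eta/z)^2$.

If $n\le2K$, then $z\le\eta$, and the claim follows from $[\xi]_1\le C\alpha$. Assume now that $n>2K$, and put $H=t-t_{n-2K}$. Then $H/t\le3\eta/z$. We apply (4) twice, gaining a factor $H/t$ each time.

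*Step 1: Average the jumps.* Define
$$\Delta_i(u)=f_u(X_u^{i\to Y^i})-f_u(X_u^{i\to\star}),\qquad \Theta_u=(\partial_uf_u)(X_u)+\frac1t\sum_i\rho_i(u,\omega)\Delta_i(u).$$
The quantity $\Delta_i(u)$ does not depend on $T_i$. Almost surely,
$$f_t(X_t)-f_{u_j}(X_{u_j})=\int_{u_j}^t(\partial_uf_u)(X_u)\,\mathrm du+\sum_i\mathbb I(u_j<T_i\le t)\,\Delta_i(T_i).$$
Let $\psi(u)=\sum_jw_j\mathbb I(u_j<u\le t)$. By (4),
$$\mathbb E[\xi\mid X_t]=-\int\psi(u)\,\mathbb E[\Theta_u\mid X_t]\,\mathrm du. \tag{5}$$
Lemmas B.2 and B.5, together with (3), give $[\Theta_u]_2\le C\alpha/t$.

The weights reproduce affine functions of $z$, and all nodes lie within $K/N$ of $z$ in that variable. Taylor's theorem for $z^\gamma$ therefore gives
$$\int|\psi|\le2H,\qquad \Big|\int\psi\Big|=\Big|t-\sum_jw_ju_j\Big|\le t\,(\eta/z)^2. \tag{6}$$

*Step 2: Empty the window.* Obtain $\omega^0$ from $\omega$ by moving every reveal time in $(t-H,t]$ to $t-H$. Making these moves in index order gives
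$$\Theta_u(\omega)-\Theta_u(\omega^0)=\sum_i\mathbb I(t-H<T_i\le t)\,Z_i(\omega),$$
where $Z_i$ is a difference of $\Theta_u$ in coordinate $i$, as in (D3). By (4), the right side has the same conditional expectation as
$$\frac1t\int_{t-H}^t\sum_i\rho_i(v,\omega)Z_i(\omega^{i\to v})\,\mathrm dv .$$
Lemma B.2 with $r=1$ yields
$$\mathcal V\big(\Theta_u(\omega)-\Theta_u(\omega^0)\big)\le C\frac Ht[\Theta_u]_2\le \frac{C\alpha H}{t^2}. \tag{7}$$

*Step 3: Compare times in the empty window.* Let $u\in(u_{k-1},t]$. Along $\omega^0$, the state equals $X_t$ throughout $[t-H,t]$. If we then move $T_i$ to $u$, all other reveals counted in $W$ precede it. Their factors in $W$ do not depend on $u$.

The factor of coordinate $i$ is a combination of values $f^i_v(Y^i;X_t)$ with $v\in[t-H,t]$. Its weights sum to one and have absolute sum at most two, and the factor is bounded below. By (3), the factors for $u$ and for $t$ differ by a function $G_i$ with
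$$|G_i|\le CH,\qquad \delta_{\{j\}}G_i\le CH\big(a_{ij}+\mathbb I(i=j)\big).$$
By (D1)–(D3), the family $(\rho_i(u,\omega^0)-\rho_i(t,\omega^0))/H$ is therefore $1$-local. On $\omega^0$ we have
$$\Theta_u-\Theta_t=(\partial f_u-\partial f_t)(X_t)+\frac1t\sum_i\big(\rho_i(u)-\rho_i(t)\big)\Delta_i(u)+\frac1t\sum_i\rho_i(t)\big(\Delta_i(u)-\Delta_i(t)\big).$$
By (3), both $[\partial f_u-\partial f_t]_1$ and $[f_u-f_t]_2$ are at most $C\alpha H$. Applying Lemma B.2 to the two sums gives
$$\mathcal V\big(\Theta_u(\omega^0)-\Theta_t(\omega^0)\big)\le C\alpha H/t. \tag{8}$$

Finally, $\mathcal V(\Theta_t(\omega^0))\le C\alpha/t$. Combining this with (5)–(8),
$$\mathcal V(\xi)\le C\alpha(H/t)^2+C\alpha(\eta/z)^2\le C\alpha(\eta/z)^2 .\qquad∎$$

### B.4 Proof of Theorem 4.1

It remains to bound the mean of $\xi^d_t(s)$. For $u\le v\le t$, let
$$F_u(x)=\mathbb E_{\mathbb P^d}[f^d_v(s;X_v)\mid X_u=x].$$
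The backward equation for $F$ and Dynkin's formula under $\mathbb Q^d$ give
$$\mathbb E_{\mathbb Q^d}f^d_v(s;X_v)-\varphi^d_s(v)=\int_0^v\sum_{i\ne d}\sum_{s'}\pi^i(s')\,\mathbb E_{\mathbb Q^d}\Big[\frac{\mathbb I(T_i>u)}{1-u}\,\xi^i_u(s')\big(F_u(X_u^{i\to s'})-F_u(X_u)\big)\Big]\mathrm du .$$
By Lemma B.4(i), the difference of $F_u$ is at most $C(a\Gamma)_{di}$ in absolute value. All factors other than $\xi^i_u(s')$ are functions of $X_u$, so we may replace it by its conditional expectation $\bar\xi$ given $X_u$. Cauchy–Schwarz gives
$$\mathbb E_{\mathbb Q^d}\Big[\frac{\mathbb I(T_i>u)}{1-u}|\bar\xi|\Big]=\mathbb E_{\mathbb Q^i}\Big[\frac{\mathbb I(T_d>u)}{1-u}|\bar\xi|\Big]\le\frac{e_i(u)}{\sqrt{1-u}} .$$
Apply this estimate at $v=t$ and at each node $u_j$. Together with Lemma B.6, it yields
$$e_d(t)\le C\alpha_d\eta^2t^{-1/3}+\mathcal T_d+C\int_0^t\sum_i(a\Gamma)_{di}\frac{e_i(u)}{\sqrt{1-u}}\,\mathrm du .$$
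Take Euclidean norms in $d$ and use $\|a\Gamma\|_{\mathrm{op}}\le C$. The functions $e_d$ are bounded, and $u^{-1/3}(1-u)^{-1/2}$ is integrable. Grönwall's inequality gives
$$\|e(t)\|_2\le C\sqrt{\mathcal I}\,\eta^2t^{-1/3}+C\|\mathcal T\|_2 .$$
Lemma B.3 and $\eta=3mk^3/N$ complete the proof. ∎

### B.5 Proof of Corollary 4.2

(i) For an exact denoiser, the tower property gives $\varphi^d_s\equiv1$. Hence $\mathcal T_d=0$.

(ii) Put $\mathcal D_0=\partial_t$ and, for $i\in[D]$,
$$\mathcal D_iF=\sum_sg^i_t(s;x)\big(F(t,x^{i\to s})-F(t,x^{i\to\star})\big).$$
Conditioning on $T_i>t$ absorbs the factor $1/(1-t)$ in the intensity, so
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_{\mathbb P^A}F(t,X_t)=\mathbb E_{\mathbb P^A}\mathcal D_0F+\sum_{i\in[D]\setminus A}\mathbb E_{\mathbb P^{A\cup\{i\}}}\mathcal D_iF. \tag{9}$$
The norm $\|\cdot\|_\zeta$ is submultiplicative by (D1) and is convex in $\zeta$. For $0\le\zeta<\zeta'\le1/L$, Assumption 2 therefore gives
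$$\sum_{i=0}^D\|\mathcal D_iF\|_\zeta\le L\,\partial_\zeta\|F\|_\zeta\le\frac{L}{\zeta'-\zeta}\|F\|_{\zeta'} .$$
Iterate (9) $r$ times, reducing the radius by $1/(rL)$ each time. This gives
$$|\partial_t^r\varphi^d_s|\le L(L^2r)^r\le C^{r+1}r! .$$
Thus $\varphi^d_s$ extends to a bounded analytic function on a $c$-neighborhood of $[0,1]$. The function $z\mapsto\varphi^d_s(z^\gamma)$ extends in the same way to a $c/\gamma$-neighborhood.

For $n\ge K$, Cauchy's estimate and the Lagrange remainder bound the extrapolation error by $C(C\gamma)^k(K/N)^k$. For $n<K$, the error is at most $Ct\le C\min\{1,(K/N)^{3k}\}$. In both cases it is at most $(C\eta)^k$. Substitute this bound on $\mathcal T_d$ into Theorem 4.1. ∎

### B.6 Proof of Theorem 4.3

All constants in this subsection are absolute.

**The Hard Family.** Let $M=\lfloor\mathcal I_0/3\rfloor$. Partition the first $3M$ coordinates into triples uniformly at random. The other coordinates are independent fair bits and play no role. Under $\mu$, the triples are independent, and a triple $\{i,j,l\}$ has law $R/8$, where
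$$R(y)=1+\beta\big(v_{ij}y^iy^j+v_{il}y^iy^l+v_{jl}y^jy^l\big)+(\beta v+\beta^2v')\,y^iy^jy^l .$$
The parameters $v_{ij},v_{il},v_{jl},v'\in\{\pm1\}$ and $v\in\{\pm1,\pm3\}$ are uniform and independent, also across triples.

Each $\log(2g^d)$ is $O(\beta)$ and depends on at most two coordinates. Fix $\beta>0$ so small that $R>0$ and Assumption 1 holds with $L=1$. Then $\mathcal I\le3M\le\mathcal I_0$.

For fixed $y$, the signs $\sigma_{ij}=v_{ij}y^iy^j$, $\sigma_{il}$ and $\sigma_{jl}$ are independent and uniform. If $b$ equals one of these three signs and $b'\in\{\pm1\}$, then
$$\Pr\big(R=(1+\beta b)(1+\beta b')\mid\sigma_{ij},\sigma_{il},\sigma_{jl}\big)=\tfrac18. \tag{10}$$
Indeed, the equation holds exactly when
$$v\,y^iy^jy^l=b+b'-\sigma_{ij}-\sigma_{il}-\sigma_{jl},\qquad v'y^iy^jy^l=bb',$$
and the first right side lies in $\{\pm1,\pm3\}$.

**The Statistic.** Let $\phi(b)=1-b/\beta$ and $\Phi=1+1/\beta$. For each triple, define
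$$F=\begin{cases}16\,\phi(b)^2,&R=(1+\beta b)^2\text{ and }\sigma_{ij}=\sigma_{il}=\sigma_{jl}=b,\\ 4\,\phi(1)\phi(-1)\,(1-\sigma_{ij}\sigma_{il}-\sigma_{ij}\sigma_{jl}-\sigma_{il}\sigma_{jl}),&R=1-\beta^2,\\ 0,&\text{otherwise.}\end{cases}$$
This function is bounded and symmetric in the three coordinates. Let $Z$ be the sum of $F$ over all triples.

**Lemma B.7.** For fixed $y$, with expectation over the parameters,
$$\mathbb E[F\mid\sigma_{ij},\sigma_{il},R]=8\,\phi(\sigma_{ij})\phi(\sigma_{il})\,\mathbb I\big(R=(1+\beta\sigma_{ij})(1+\beta\sigma_{il})\big). \tag{11}$$
Consequently, $\mathbb EF=1$ and $\mathbb E[RF]=0$.

*Proof.* There are three cases in which $F$ can be nonzero. In each, (10) shows that $\sigma_{jl}$ is conditionally uniform.

- If $\sigma_{ij}=\sigma_{il}=b$ and $R=(1+\beta b)^2$, the mean of $F$ is $8\phi(b)^2$.
- If $\sigma_{ij}\ne\sigma_{il}$ and $R=1-\beta^2$, the last factor in the definition of $F$ equals $2$.
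- If $\sigma_{ij}=\sigma_{il}=b$ and $R=1-\beta^2$, that factor equals $-2b\sigma_{jl}$ and has mean zero.

This proves (11). For a uniform sign $b$, we have $\mathbb E\phi(b)=1$ and $\mathbb E[(1+\beta b)\phi(b)]=0$. The last two claims follow from (10) and (11). ∎

If the instance is random and $y\sim\mu$, then $Z$ is a sum of $M$ independent, bounded, centered terms. Hoeffding's lemma gives
$$\mathbb E_{\mathrm{target}}\,e^{\lambda Z}\le e^{C\lambda^2M}. \tag{12}$$
We now show that every sampler makes $Z$ large.

**What the Sampler Observes.** A triple is *opened* at the first step that fills one of its coordinates. Its *type* is the number of its coordinates filled at that step. Before opening, all its outputs are uniform. After $i$ is filled, the output at $j$ gives token $y^j$ probability $(1+\beta\sigma_{ij})/2$. After $i$ and $j$ are filled, the output at $l$ gives $y^l$ probability $R/(2(1+\beta\sigma_{ij}))$.

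We call a triple *quiet* in two situations.

- It has type 1, is opened at $i$, and $R=(1+\beta\sigma_{ij})(1+\beta\sigma_{il})$. After cancelling common terms and dividing by $y^jy^l$, this condition involves only the token $y^i$. By (10), it has probability $1/8$, independently of $\sigma_{ij}$ and $\sigma_{il}$.
- It has type 2, is opened at $i,j$, and $R/(1+\beta\sigma_{ij})\in\{1\pm\beta\}$. This condition does not involve $y^l$. By (10), each of the two values has probability $1/8$.

A remaining coordinate $d$ of a quiet triple shows the output $s\mapsto(1+\beta\zeta_ds)/2$, for a uniform sign $\zeta_d$. This output does not change until $d$ is filled. Put $\phi_d=\phi(\zeta_dy^d)$.

Fix the tokens and their filling order. The outputs on a triple and its quietness are functions of $(\sigma_{ij},\sigma_{il},R)$, where $i$ is one of the coordinates filled first. By (10) and (11), the conditional mean of $F$ given this information is as follows.

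| Triple | Conditional mean of $F$ |
|---|---|
| quiet, type 1 | $8\phi_j\phi_l$ |
| quiet, type 2 | $4\phi_l$ |
| not quiet, type 1 or 2 | $0$ |
| type 3 | $1$ |

Let $\mathcal H_n$ contain the sampler's seed and the outputs at $x_0,\dots,x_n$. For each step before $n$, let it also contain the list of non-quiet triples opened at that step and the numbers of quiet triples of each type. It determines the set of coordinates in unopened triples.

Fix a value of this history. For each compatible partition, the event that this history occurs is a product of events on the parameters of the separate triples. A quiet triple contributes probability $1/32$ if it has type 1 and $1/8$ if it has type 2, whichever coordinates it contains. This has two consequences.

- **(a)** Given $\mathcal H_n$, the unopened coordinates are uniformly partitioned, and their parameters have the prior law.
- **(b)** Suppose step $n$ opens $\ell_1$ quiet triples of type 1 and $\ell_2$ of type 2. Let $B_n$ be the set of their coordinates left masked by that step. Given $\mathcal H_N$, the division of $B_n$ into $\ell_1$ pairs and $\ell_2$ singletons is uniform, independently over $n$. Given also the partition, the values of $F$ are independent and have the means in the table.

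**The Bias of One Step.** Let $\nu_1,\nu_2,\nu_3$ count all triples of each type opened at step $n$. Let $\bar\phi$ be the average of $\phi_d$ over $B_n$, taken as zero if $B_n$ is empty.

If $\ell_1\ge1$, a uniform pair of distinct elements of $B_n$ has $\mathbb E\phi_j\phi_l\ge\bar\phi^2-\Phi^2/(|B_n|-1)$, and $\ell_1\le|B_n|-1$. Hence (b) gives
$$\mathbb E[Z\mid\mathcal H_N]\ge\sum_n\Psi_n-CN,\qquad \Psi_n=\nu_3+\min_{|h|\le\Phi}\big(8\ell_1h^2+4\ell_2h\big). \tag{13}$$
The minimum accounts for every possible choice of later tokens. Using $\ell_2\le\sqrt{\ell_2(\ell_2-1)}+1$ and completing the square,
$$\Psi_n\ge\nu_3-\frac{\ell_2(\ell_2-1)}{2(\ell_1+1)}-C .$$
Given $\mathcal H_n$ and the counts $\nu$, the variables $\ell_1\sim\mathrm{Bin}(\nu_1,\frac18)$ and $\ell_2\sim\mathrm{Bin}(\nu_2,\frac14)$ are independent. Since $\mathbb E[1/(\ell_1+1)]\le8/(\nu_1+1)$,
$$\mathbb E[\Psi_n\mid\mathcal H_n]\ge\mathbb E\Big[\nu_3-\frac{\nu_2(\nu_2-1)}{4(\nu_1+1)}\ \Big|\ \mathcal H_n\Big]-C. \tag{14}$$

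Suppose that $M_n$ triples are unopened and the sampler fills $b_n$ of their coordinates. Both numbers are determined by $\mathcal H_n$. Let $\nu_0=M_n-\nu_1-\nu_2-\nu_3$. By (a), a count vector with $\nu_1+2\nu_2+3\nu_3=b_n$ has probability proportional to
$$\frac{3^{\nu_1+\nu_2}}{\nu_0!\,\nu_1!\,\nu_2!\,\nu_3!}.$$
Changing $(\nu_1,\nu_2,\nu_3)$ to $(\nu_1+1,\nu_2-2,\nu_3+1)$ multiplies this by $\nu_2(\nu_2-1)/\big(3(\nu_1+1)(\nu_3+1)\big)$. Summing over count vectors gives
$$\mathbb E\Big[\frac{\nu_2(\nu_2-1)}{\nu_1+1}\ \Big|\ \mathcal H_n\Big]\le3\,\mathbb E[\nu_3\mid\mathcal H_n].$$
For $M_n\ge1$, we have $\mathbb E[\nu_3\mid\mathcal H_n]=M_n\binom{b_n}{3}/\binom{3M_n}{3}$. So (14) implies
$$\mathbb E[\Psi_n\mid\mathcal H_n]\ge\frac14\mathbb E[\nu_3\mid\mathcal H_n]-C\ge\frac{(b_n-2)_+^3}{108M^2}-C .$$
Every triple is eventually opened, so $M\le\sum_nb_n\le3M$. For $N\le M/4$, convexity gives, on every run,
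$$\sum_n\mathbb E[\Psi_n\mid\mathcal H_n]\ge\frac{M}{864N^2}-CN. \tag{15}$$

**Concentration.** We use the bounded differences inequality (McDiarmid, 1989). Let $G$ be a function of $b$ independent variables, of a uniform placement of $b$ labels into distinct slots, or of both. If changing one variable or swapping two slots changes $G$ by at most $C$, then $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{C'\lambda^2b}$ for all real $\lambda$.

Apply this given $\mathcal H_N$, first to the parameters and then to the arrangements in (b). For $\lambda\ge0$, (13) gives
$$\mathbb E[e^{-\lambda Z}\mid\mathcal H_N]\le\exp\Big(-\lambda\sum_n\Psi_n+C\lambda N+C\lambda^2M\Big).$$

Given $\mathcal H_n$, we can generate $\Psi_n$ by placing $b_n$ labels into $3M_n$ slots grouped in threes. Each label carries an independent uniform variable, and the variable of the smallest label in a group decides quietness. One change affects at most two groups. Therefore
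$$\mathbb E\big[e^{-\lambda(\Psi_n-\mathbb E[\Psi_n\mid\mathcal H_n])}\mid\mathcal H_n\big]\le e^{C\lambda^2b_n}.$$
The variable $\Psi_n$ is $\mathcal H_{n+1}$-measurable, so these bounds can be iterated over $n$. Using (15) and $N\le cM^{1/3}$ with $c$ small, we obtain
$$\mathbb E_{\mathrm{sampler}}\,e^{-\lambda Z}\le\exp\Big(-\frac{\lambda M}{1000N^2}+C\lambda^2M\Big). \tag{16}$$

Let $\mathsf A=\sum_y\sqrt{\mu(y)q(y)}$. By Cauchy–Schwarz, its mean over instances is at most the square root of the product of (12) and (16). Taking $\lambda=c/N^2$ gives an instance with $\mathsf A\le e^{-cM/N^4}$. Both KL divergences are at least $-2\log\mathsf A$, and the total variation distance is at least $1-\mathsf A$. ∎

### B.7 Proofs for the Examples

*Proof of Proposition 5.1.* Put $\vartheta=1/12$. For a state $x$, consider the product law that fixes the revealed coordinates and draws each other coordinate $i$ from $\chi_i$. Let $\mathcal Z(x)$ be the mean of $\exp(\sum_eJ_e)$ under this law, where $e$ runs over pairs. Then
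$$g^d(s;x)=\chi_d(s)\frac{\mathcal Z(x^{d\to s})}{\mathcal Z(x^{d\to\star})},\qquad \log\mathcal Z(x)=\sum_{r\ge1}\frac1{r!}\sum_{e_1,\dots,e_r}\kappa_x(J_{e_1},\dots,J_{e_r}),$$
where $\kappa_x$ is the joint cumulant. The estimates below also show that this series converges absolutely.

We use the following bound (Féray et al., 2016, Chapter 9). The joint cumulant of $r$ bounded variables is at most, in absolute value, $2^{r-1}$ times the product of their supremum norms times the number of spanning trees of a dependency graph. Here two pairs are adjacent when they intersect.

A cumulant involves at most $2r$ coordinates of $x$. It contributes to $a_{di}$ only if one of its pairs contains $d$ and one contains $i$. Fix a spanning tree on $[r]$ and these two indices, and suppose that the tree path between them has $\ell$ vertices. Summing over the pairs off the path contributes at most $(2\vartheta)^{r-\ell}$. Summing along the path contributes at most $((\vartheta\,\mathrm{Id}+\mathsf J)^\ell)_{di}$.

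This matrix has row and column sums at most $(2\vartheta)^\ell$. Its off-diagonal part has Frobenius norm at most $\ell(2\vartheta)^{\ell-1}\|\mathsf J\|_F$. There are at most $e^rr!$ trees, and $a_{dd}=0$. Hence the row and column sums of $a$ are at most $S$, and $\|a\|_F\le S\|\mathsf J\|_F$, where
$$S=C\sum_rr^5(4e\vartheta)^r<\infty .$$

For an Ising model $Y\sim\mu$ with couplings $J_{di}$ and fields $h_d$, let
$$\mathsf m_d=\mathbb E[Y^d\mid Y^{\backslash d}]=\tanh\Big(h_d+\sum_iJ_{di}Y^i\Big).$$
For $v\in\mathbb R^D$, put $U=\sum_iv_i(Y^i-\mathsf m_i)$. Then
$$\mathrm{Cov}(v\cdot Y,U)=\sum_iv_i^2\,\mathbb E(1-\mathsf m_i^2)\ge c\|v\|_2^2 .$$
Lemma B.4(ii) gives $\mathrm{Var}(U)\le C\|v\|_2^2$, so $\mathrm{Var}(v\cdot Y)\ge c\|v\|_2^2$. Pinsker's inequality and the lower bound on $\tanh'$ over a bounded interval now give
$$I(Y^d;Y^{\backslash d})\ge\tfrac12\mathrm{Var}(\mathsf m_d)\ge c\sum_iJ_{di}^2 .$$
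Summing over $d$ proves $\mathcal I\le C\mathcal M$. ∎

*Proof of Proposition 5.2.* Both $g^d(s)/\chi_d(s)$ and its logarithm are functions of the logit vector $\sum_iJ_{di}(\cdot,x^i)$. They are bounded and analytic within complex supremum distance $1/2$ of the real ball of radius $L_0$, uniformly in the vocabulary size.

By Cauchy's estimate, their $r$-th derivatives have multilinear norm at most $C^{r+1}r!$. Their mixed differences on a set $A$ are therefore at most $C^{|A|+1}|A|!\prod_{i\in A}\mathsf J_{di}$. Moreover,
$$\sum_{|A|=r}r!\prod_{i\in A}\mathsf J_{di}\le L_0^r,\qquad \pi^d\asymp\chi_d .$$
It follows that $a_{di}\le C\mathsf J_{di}$, and that $\|f^d(s;\cdot)\|_\zeta\le C$ for some $\zeta>0$ depending only on $L_0$. ∎
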